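# Minimax Estimation of the Derivative of the Regression Function from Repeated Measurements with Gaussian-Copula Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ curves with common mean $g$ are observed at $n$ equally spaced points, with or without Gaussian measurement error. The classical rates for estimating a derivative $g^{(p)}$ are never faster than $m^{-1/2}$, however large $n$ is. We find the exact pointwise minimax rate, jointly in $m$ and $n$, when the error process is an unknown smooth increasing transformation of a stationary Gaussian process. We assume growth conditions on the transformation, a known non-integer smoothness $H\ge 1/2$ of the process, and a known Hölder smoothness $r>\max(p,H+1/2)$ of $g$.

In this class the classical rates are optimal for all $(m,n)$ only when the errors are normal. For every other law, without measurement error and up to a critical number of curves, the rate is that of $mn$ independent observations. Beyond the critical number it is the classical rate if $H<p$, while for $H>p$ the term $m^{-1/2}$ is reduced by a power of $n$. The upper bounds hold whenever $m\to\infty$. They also hold for bounded $m$ if the second derivative of the transformation is nonzero almost everywhere, provided $m\ge2$ when $H>1$.

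## 1. Introduction

In a growth curve study, a kernel estimator of $g^{(p)}(x)$ stops improving once the time points are dense enough. Holiday and Hart (1987) showed that its accuracy is then set by the number of subjects and by whether the correlation function $\gamma$ is peaked or smooth at the origin. One may ask whether this limit belongs to the data or only to the estimator. We study the question in the model

$$Y_s(x_i)=g(x_i)+\varepsilon_s(x_i)+\tau\eta_{si},\qquad s=1,\dots,m,\quad x_i=i/n,\quad i=1,\dots,n. \tag{1.1}$$

Here $\varepsilon_s=F(Z_s)$, and $Z_1,\dots,Z_m$ are independent copies of a process $Z$. The $\eta_{si}$ are standard normal, independent of each other and of the $Z_s$, and $\tau\ge0$ is fixed. The target is $g^{(p)}(x)$, for an integer $p\ge1$ and a point $x\in(0,1)$.

Let $\mathcal E$ be the class of infinitely differentiable functions whose derivative of each order, including order zero, is $O(e^{C|z|})$ for some $C$. We make three standing assumptions.

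**(A)** $Z$ is stationary Gaussian with mean zero and variance one. Its spectral density $f$ is positive and continuous, and $|\omega|^{2H+1}f(\omega)\to c_0\in(0,\infty)$ as $|\omega|\to\infty$, where $H\ge1/2$ is not an integer.

**(B)** $F'>0$, $EF(Z(0))=0$, and both $F$ and $1/F'$ lie in $\mathcal E$.

**(C)** $g$ lies in a Hölder ball $\mathcal G$ of order $r>\max(p,H+1/2)$. That is, with $k=\lceil r\rceil$, we have $|g^{(j)}|\le L$ for $j<k$ and $|g^{(k-1)}(t)-g^{(k-1)}(t')|\le L|t-t'|^{r-k+1}$.

The value $H=1/2$ gives a peaked $\gamma$, and $H>1$ a smooth one. Condition (B) admits normal, lognormal and Johnson marginals, among others. The errors are normal exactly when $F$ is affine.

Put $\psi_0=n^{-(r-p)}+1_{\{\tau>0\}}(mn)^{-(r-p)/(2r+1)}$. The classical rate, which is the best possible for linear estimators, is

$$\psi_L=\psi_0+\begin{cases}m^{-(r-p)/(2(r-H))},&H<p,\\ m^{-1/2},&H>p.\end{cases} \tag{1.2}$$

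Let $\nu=n$ if $\tau=0$ and $\nu=n^{1/(2H+1)}$ if $\tau>0$, and let $m_*=\nu^{2(r-H)/(2H+1)}$. Our main result is that for non-affine $F$ the minimax rate is

$$\psi=\psi_0+\begin{cases}(m\nu)^{-(r-p)/(2r+1)},&m\le m_*,\\ m^{-(r-p)/(2(r-H))},&m>m_*,\ H<p,\\ m^{-1/2}\,\nu^{-(H-p)/(2H+1)},&m>m_*,\ H>p.\end{cases} \tag{1.3}$$

The lower bound holds even if the error law is known. The estimator uses nothing about that law except $H$ and whether $\tau=0$. For each fixed law it attains (1.3) in probability if $m\to\infty$, and, after truncation, in mean square if $m/\log n\to\infty$. Bounded $m$ is covered if $F''\ne0$ almost everywhere, with $m\ge2$ when $H>1$.

The gain comes from the roughness of the curves. Near time $t$ the increments of $\varepsilon$ have scale proportional to $F'(Z(t))$. Suitably normalized squared increments of $Y$ are therefore noisy readings of $P(t,Y(t))$, where $P(t,y)=v(y-g(t))$ and $v$ is unknown. The function $v$ is constant only for normal errors, and wherever $v'\neq0$,

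$$g'(t)=-\,\partial_tP/\partial_yP. \tag{1.4}$$

After reviewing earlier work, we prove the lower bound in Section 3 and the upper bound in Section 4. Section 5 specializes to $p=1,2$.

## 2. Recent Developments

For $N$ observations with independent errors, kernel estimators attain the rate $N^{-(r-p)/(2r+1)}$ (Gasser and Müller, 1984). For repeated measurements, Hart and Wehrly (1986) showed that kernel estimators of $g$ are inconsistent unless $m\to\infty$. Cai and Yuan (2011) found the minimax squared $L^2$ rate $m^{-1}+n^{-2r}$ for $g$ under a common design. For derivatives we summarize two results in our notation. Neither is used in the proofs.

**Theorem (2.1) — Holiday and Hart (1987).** Let $\tau=0$, let $g$ be three times differentiable, and let $\gamma$ be Lipschitz with two one-sided derivatives at the origin. Under regularity conditions on $\gamma$ and the kernel, the leading terms in the mean squared error of the Gasser–Müller estimator of $g'(x)$ are
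$$v_1/(mh)+v_2/m+b_1h^4,$$
where $v_1$ is proportional to $\gamma'(0+)$. If $v_1,b_1\neq0$ and $m=O(n)$, the best bandwidth gives the order $m^{-4/5}$.

Benhenni and Degras (2014) obtained such expansions for local polynomials. The closest minimax result is the following.

**Theorem (2.2) — Berger and Holzmann (2025).** Let the error paths have a square-integrable Hölder norm of order $\beta$, and let $\tau>0$. In supremum norm, local polynomials attain the rate
$$n^{-(r-p)}+\{\log(mn)/(mn)\}^{(r-p)/(2r+1)}+\Gamma_m .$$
Here $\Gamma_m=m^{-1/2}$ if $\beta>p$, and $\Gamma_m=m^{-(r-p)/(2(r-\beta_1))}$ for any $\beta_1\in(0,\beta)$ if $\beta<p$. For the worst error process in the class, the same expression is a lower bound, with $\beta_1\in(\beta,r)$ in the second case.

This lower bound concerns the least favorable error law, so it does not conflict with (1.3). Our results show that within (A) and (B) the normal laws are the exception.

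Several ingredients below come from other problems. Gaussian copulas were used for skewed functional data by Staicu et al. (2012). Chan and Wood (2004) studied the squared increments of $F(Z)$, with $F$ unknown, in order to estimate fractal dimension; for higher-order increments see Istas and Lang (1997). It is well known that a parameter entering the local scale can be recovered from one path (Genon-Catalot and Jacod, 1993; Anderes and Chatterjee, 2009). The effective sample size $\nu$ under measurement error appears in Gloter and Jacod (2001) and Gloter and Hoffmann (2007).

Identity (1.4) is the optical flow equation of Horn and Schunck (1981). We also borrow Gaussian integration by parts for scores (Gobet, 2001), the three-instrument variance estimator of Grubbs (1948), and the location estimators of Huber (1964). The contribution here is the rate (1.3), with matching bounds over the whole range of $m$.

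## 3. A Lower Bound for Arbitrary Order p

We first fix notation. Let $q=\lfloor H\rfloor$ and $\bar H=\min(H,1)$, so that $q+1\le k$ and $\bar H\ge 1/2$. Define
$$h_0=\nu^{-1/(2H+1)},\qquad h_1=(m\nu)^{-1/(2r+1)},\qquad h_2=m^{-1/(2(r-H))}.$$
Each of the inequalities $h_1\ge h_0$ and $h_2\ge h_0$ is equivalent to $m\le m_*$.

Constants $c,C$ may depend on the error law and on $p,r,L,x$, but not on $m$, $n$ or $g$. We write $X=O_*(a)$ if $X/a$ has bounded moments of every order, uniformly in all indices. The symbols $O_P$ and $o_P$ refer to $n\to\infty$ and are uniform in $m$ and $g$.

Let $B$ be an odd integer nearest to $n/\nu$, and put $\ell=B/n\asymp1/\nu$. Let $\mathcal A$ be the centered moving average of $B$ consecutive design values. Thus $\mathcal A$ is the identity when $\tau=0$, and always $\tau^2/B=O(\ell^{2H})$. We write $e=\varepsilon+\tau\eta$ for the error vector of one curve.

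Two lemmas precede the bound. The first describes the errors locally.

**Lemma (3.1)** Using mean-square derivatives, set
$$T_y(t)=\sum_{j\le q}Z^{(j)}(y)t^j/j!,\qquad R_y(t)=Z(y+t)-T_y(t),\qquad W_h(u)=h^{-H}R_y(hu).$$
Let $\phi\in\mathcal E$ and $0<h\le1$, and let $t,u,u'$ range over bounded sets.

(a) $R_y(t)=O_*(|t|^H)$, and
$$\phi(Z(y+t))=P(t)+\phi'(Z(y))R_y(t)+O_*(|t|^{H+\bar H}), \tag{3.1}$$
where $P$ is the Taylor polynomial of degree $q+1$ of $\phi(T_y(t))$ at zero. Its coefficients are $O_*(1)$.

(b) The uncentered spectral measure $\mu_\phi$ of $\phi(Z)$ satisfies $\mu_\phi(|\omega|>\Omega)\le C\Omega^{-2H}$.

(c) $W_h(u)-W_h(u')=O_*(|u-u'|^{\bar H})$. As $h\to0$, $W_h$ converges in law, in the topology of locally uniform convergence, to a Gaussian process $W$. The values of $W$ at distinct nonzero points have a joint density.

*Proof:* Put $E_q(a)=e^{\mathrm ia}-\sum_{j\le q}(\mathrm ia)^j/j!$, so that $|E_q(a)|\le C\min(|a|^q,|a|^{q+1})$. Since $q<H<q+1$,
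$$ER_y(t)^2=\int|E_q(\omega t)|^2f(\omega)\,d\omega\le C|t|^{2H}.$$
By the mean value theorem, $\phi(T_y+R_y)-\phi(T_y)-\phi'(Z(y))R_y$ is bounded by $|R_y|(|T_y-Z(y)|+|R_y|)$ times an $O_*(1)$ factor. Also $\phi(T_y)-P=O_*(|t|^{q+2})$. This gives (a).

By (3.1), a difference of $\phi(Z)$ of order $q+1$ and step $t$ is $O_*(t^H)$. Hence $\int|1-e^{\mathrm i\omega t}|^{2q+2}d\mu_\phi\le Ct^{2H}$. Averaging over $0<t<1/\Omega$ gives (b) for $\Omega\ge1$, and the remaining case is trivial.

For $H<1$ the increment bound in (c) follows from (a) and stationarity. For $H>1$ the first calculation, applied to $Z'$, gives $W_h'=O_*(1)$. Thus $W_h$ is tight. By dominated convergence its covariance tends to
$$c_0\int E_q(\omega u)\overline{E_q(\omega u')}\,|\omega|^{-2H-1}d\omega .$$
If $\sum c_jW(u_j)$ has variance zero, then $\sum c_je^{\mathrm i\omega u_j}$ is a bounded polynomial in $\omega$, and so is constant. For distinct nonzero $u_j$ this forces every $c_j=0$. ∎

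For $1/n\le h\le1$, call $\delta$ a *bump of width $h$ and size $A$* if it vanishes outside an interval of length $4h$, satisfies $|\delta|\le Ah^r$, and has $k$th differences of step $t$ bounded by $At^r$ for all $t>0$.

**Lemma (3.2)** Adding such a bump to the mean changes the law of $m$ curves, in total variation, by at most
$$CAh^r\{m(\nu h+h^{-2H})\}^{1/2}. \tag{3.2}$$
If $F$ is affine, the term $\nu h$ may be omitted.

*Proof:* Extra observations cannot reduce total variation. We may therefore extend the grid to cover all points within $k\ell$ of the support of $\delta$. Let $\Sigma$ be the covariance matrix of the $Z_i=Z(x_i)$. With $\delta_i=\delta(x_i)$ we have $|\delta|^2=\sum\delta_i^2\le CnA^2h^{2r+1}$.

Let $\mathcal K=I-(I-\mathcal A)^k$, with weights $\kappa_i$ and transfer function $\hat\kappa$. Write $\langle\lambda\rangle$ for the distance from $\lambda$ to $2\pi n\mathbb Z$. Since $\mathcal K$ is a polynomial in $\mathcal A$ with no constant term,
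$$\sum\kappa_i^2\le C/B,\qquad|\hat\kappa(\lambda)|\le C\min(1,\nu/\langle\lambda\rangle).$$
We divide the shift between $Z$ and $\eta$. With $\Gamma=1/F'(Z)$, put
$$\alpha_i=\delta_i(\mathcal K\Gamma)_i,\qquad\beta_i=\tau^{-1}\delta_iF'(Z_i)(\Gamma-\mathcal K\Gamma)_i ,$$
taking $\beta=0$ when $\tau=0$. Then $F'(Z_i)\alpha_i+\tau\beta_i=\delta_i$. For smooth compactly supported $\varphi$, Gaussian integration by parts gives
$$E[\delta\cdot\nabla\varphi(e)]=E[\varphi(e)S],\qquad S=\alpha^T\Sigma^{-1}Z-\sum_i\frac{\partial\alpha_i}{\partial Z_i}+\beta^T\eta .$$
It also gives $ES=0$ and
$$ES^2=E\,\alpha^T\Sigma^{-1}\alpha+E\sum_{i,j}\frac{\partial\alpha_i}{\partial Z_j}\frac{\partial\alpha_j}{\partial Z_i}+E|\beta|^2 . \tag{3.3}$$
For $m$ curves, $S$ is replaced by a sum of $m$ independent copies. Integrating along the shifts $\theta\delta$, $0\le\theta\le1$, bounds the total variation by $(mES^2)^{1/2}$. It remains to bound (3.3).

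We have $\partial\alpha_i/\partial Z_j=\delta_i\kappa_{i-j}(1/F')'(Z_j)$, so the second term is at most $C|\delta|^2/B\le C\nu|\delta|^2/n$. The operator $(I-\mathcal A)^k$ annihilates polynomials of degree $k$, so (3.1) gives $\Gamma-\mathcal K\Gamma=O_*(\ell^H)$. When $\tau>0$, the third term is thus at most $C\nu^{-2H}|\delta|^2=C\nu|\delta|^2/n$.

For the first term, let $\hat\alpha(\omega)=n^{-1}\sum\alpha_ie^{\mathrm i\omega x_i}$, and define $\hat\delta$ likewise. Use the identity $\alpha^T\Sigma^{-1}\alpha=\sup_a(2a^T\alpha-a^T\Sigma a)$, restrict the spectral integral for $a^T\Sigma a$ to $[-\pi n,\pi n]$, and apply Parseval's identity. This yields
$$\alpha^T\Sigma^{-1}\alpha\le C\int_{-\pi n}^{\pi n}(1+|\omega|)^{2H+1}|\hat\alpha(\omega)|^2d\omega .$$
Now $E|\hat\alpha(\omega)|^2=\int|\hat\delta(\omega+\lambda)|^2|\hat\kappa(\lambda)|^2d\mu_{1/F'}(\lambda)$ and $\langle\omega\rangle\le\langle\omega+\lambda\rangle+\langle\lambda\rangle$. Hence the first term of (3.3) is at most
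$$C\int_{-\pi n}^{\pi n}(1+|\omega|)^{2H+1}|\hat\delta|^2d\omega+C\frac{|\delta|^2}{n}\int\langle\lambda\rangle^{2H+1}|\hat\kappa|^2d\mu_{1/F'} . \tag{3.4}$$
By Lemma (3.1)(b), the last integral is at most $C\sum_{j\ge0}2^j\min(1,\nu2^{-j})^2\le C\nu$.

If $t\le2h$ is a multiple of $1/n$, Parseval's identity gives
$$\int_{-\pi n}^{\pi n}|1-e^{\mathrm i\omega t}|^{2k}|\hat\delta|^2d\omega\le CA^2ht^{2r}.$$
For $1/h\le\Omega\le\pi n$, average this over $nt=1,\dots,\lceil n/\Omega\rceil$. The averaged multiplier is bounded below on $\Omega\le|\omega|\le\pi n$, so the integral of $|\hat\delta|^2$ over that set is at most $CA^2h\Omega^{-2r}$. Since $2r>2H+1$, dyadic summation bounds the first integral in (3.4) by $CA^2h^{2r-2H}$. This proves (3.2).

If $F$ is affine, then $\Gamma$ is constant and only the first integral in (3.4) contributes. ∎

**Theorem (3.1)** Assume (A)–(C). The following hold for all large $n$ and all $m\ge1$, even if the estimator $T$ depends on the error law.

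(a) $\sup_{g\in\mathcal G}P(|T-g^{(p)}(x)|\ge c\psi)\ge1/4$.

(b) If $F$ is affine, (a) holds with $\psi_L$ in place of $\psi$.

(c) For every $F$, a linear estimator with nonrandom weights has maximal mean squared error at least $c\psi_L^2$.

*Proof:* Let $\chi$ be smooth, supported in $(-1,1)$, and equal to $u^p$ on $[-\frac12,\frac12]$. Let $y$ be a design point nearest to $x$. For $1/n\le h\le1$ put
$$\delta(t)=Ah^r\chi((t-y)/h).$$
This is a bump of size $CA$, it lies in $\mathcal G$ for small $A$, and $\delta^{(p)}(x)=p!Ah^{r-p}$. If the laws under $g=0$ and $g=\delta$ are within $1/2$ in total variation, then under one of them $T$ errs by at least $\delta^{(p)}(x)/2$ with probability at least $1/4$.

Let $A_0$ be a small constant. The total variation condition holds for each of the following choices, where $A=A_0$ unless stated otherwise.

(i) $h=1/n$. Here $\delta$ vanishes on the design.

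(ii) $h=(mn)^{-1/(2r+1)}$, if $\tau>0$. Conditioning on the $\varepsilon_s$ bounds the total variation by $\sqrt m|\delta|/\tau$.

(iii) $h=h_1$, if $m\le m_*$. Apply (3.2) with $h^{-2H}\le\nu h$.

(iv) $h=h_2$, if $m>m_*$. Apply (3.2) with $\nu h\le h^{-2H}$.

(v) $h=h_0$ and $A=A_0(m_*/m)^{1/2}$, if $m>m_*$. Apply (3.2), and note that $Ah^{r-p}=A_0m^{-1/2}h_0^{H-p}$.

Whenever a listed width is below $1/n$, choice (i) gives a larger separation. Taking the largest separation proves (a).

For affine $F$, choice (iv) is available for every $m$, and so is $h=1$ with $A=A_0m^{-1/2}$. This proves (b).

Finally, with $a=EF'(Z(0))>0$, the process $\varepsilon-aZ$ is uncorrelated with $Z$. The covariance of $\varepsilon$ therefore dominates that of $aZ$, and (c) follows from (b). ∎

## 4. Attainment of the Bound for Arbitrary Order p

If $m>m_*$ and $H<p$, then $\psi=\psi_L$ and a linear estimator will suffice. Two cases remain:

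- **Case I:** $m\le m_*$, where we take $h=h_1$.
- **Case II:** $m>m_*$ and $H>p$, where we take $h=h_0$.

Put $w=(\nu h)^{-1/2}$. In both cases
$$h\to0,\qquad \ell/h\asymp w^2,\qquad h^r\le w\le h^H . \tag{4.1}$$
In Case I we have $wm^{-1/2}=h^r$, and in Case II $w=h^H$. We shall estimate a local slope of $g$ to within $w$ from at most three curves, and then combine such estimates to gain the factor $m^{-1/2}$.

The *window* at a design point $y$ consists of the design points with $|x_i-y|\le h$, and has coordinate $u=(x_i-y)/h$. All our centers $y$ tend to $x$. Let $\Pi Y$ be the least squares polynomial of degree $k$ in $u$ fitted to a curve on the window. Its coefficients are linear in $Y$, with weights $O(1/(nh))$.

For $|j|\le\lfloor h/\ell\rfloor-k-1$ put $t_j=y+j\ell$ and $u_j=j\ell/h$. There are $N\asymp w^{-2}$ such indices. Let $D_jY$ be $\ell^{-H}$ times the central difference of $\mathcal AY$ at $t_j$, of order $2k$ and step $\ell$. Define
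$$\rho_j=h^{-H}\mathcal A(Y-\Pi Y)(t_j).$$
Both quantities use only the window, and neither changes when a polynomial of degree $k$ is added to $Y$.

In Case I, regress
$$Q_j=(D_jY)^2\quad\text{on}\quad\rho_j^{\,a}u_j^{\,b},\qquad0\le a\le2k,\quad0\le b\le2k^2 .$$
In Case II, take two other curves $Y^*,Y^{**}$ and regress
$$Q_j=D_j(Y-Y^*)\,D_j(Y-Y^{**})\quad\text{on}\quad u_j^{\,b},\qquad0\le b\le2k^2 .$$
The second regression does not involve $g$ at all. Call the least squares coefficients $\hat\beta_{ab}$, with $a=0$ in Case II. The coefficients of a singular regression, and any quotient with zero denominator, are set to zero.

The regressors depend on the noise in $Q_j$, and the next lemma deals with this. For each of the curves involved, put
$$X_j=h^{-H}(Z-\Pi Z)(t_j)=(W_h-\Pi W_h)(u_j).$$
Call an array $(\phi_j)$ *tame* if it equals $O_*(w)$ plus a bounded number of terms $\xi c_jM_j$. Here $\xi=O_*(1)$ does not depend on $j$, the $c_j$ are bounded and nonrandom, and $M_j$ is a monomial of bounded degree in the $X_j$ of these curves. Sums and products of tame arrays are tame, and $W_h(u_j)$ is tame.

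**Lemma (4.1)** We have $\sigma_n^2=E(D_jZ)^2\asymp1$ and $\tau_n^2=E(D_j(\tau\eta))^2=O(1)$. Let $\zeta_j$ and $\zeta_j'$ be any two, possibly equal, of the sequences $D_jZ$ and $D_j(\tau\eta)$ belonging to the curves involved. For tame $(\phi_j)$,
$$N^{-1}\sum_j\phi_j(\zeta_j\zeta_j'-E\zeta_j\zeta_j')=O_P(w).$$

*Proof:* The stationary sequence $D_jZ$ has a spectral density on $[-\pi,\pi]$ bounded by
$$C|\theta|^{4k}\sum_{l\in\mathbb Z}|\theta+2\pi l|^{-2H-1}\le C.$$
On $\frac12\le|\theta|\le1$ its unaliased term is bounded below, because the transfer function of $\mathcal A$ at $\theta/\ell$ is at least $\cos\frac12$. So $\sigma_n^2\asymp1$. The block averages of $\tau\eta$ are independent with variance $O(\ell^{2H})$, so $D_j(\tau\eta)$ also has a bounded spectral density.

Distinct sequences are independent. If $C_{ij}$ is the largest absolute covariance between one of $\zeta_i,\zeta_i'$ and one of $\zeta_j,\zeta_j'$, it follows that $\sum_{i,j}C_{ij}^2\le CN$. Next, for every $t$,
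$$|\operatorname{cov}(D_iZ,Z(t))|\le C\ell^{-H}\int\min(1,|\omega\ell|)^{2k}f(\omega)\,d\omega\le C\ell^H .$$
Hence $|\operatorname{cov}(D_iZ,X_j)|\le C(\ell/h)^H\le Cw$.

Expand the second moment of $\sum_jc_jM_j(\zeta_j\zeta_j'-E\zeta_j\zeta_j')$ by Isserlis' formula. The centering removes all pairings of $\zeta_j$ with its partner $\zeta_j'$. In the $(i,j)$ term there are two, one or no pairs joining $\{\zeta_i,\zeta_i'\}$ to $\{\zeta_j,\zeta_j'\}$, and each remaining $\zeta$ is paired with an $X$. That term is therefore at most $C(C_{ij}^2+C_{ij}w^2+w^4)$. The total is $O(N+N^2w^4)=O(N)$. The factors $\xi$ come outside the sum, and the $O_*(w)$ part of $\phi_j$ contributes $O_*(w)$. ∎

Define $v$ on the range of $F$ by
$$v(F(z))=\sigma_n^2F'(z)^2+\tau_n^2,\qquad\text{so that}\qquad v'(F(z))=2\sigma_n^2F''(z). \tag{4.2}$$
By (B), each $v^{(j)}(F(z))$ is $O(e^{C|z|})$ uniformly in $n$. Put $e_0=(\Pi e)(0)$, $e_1=(\Pi e)'(0)$ and $d=v'(e_0)$, where $\Pi e$ is differentiated in $u$.

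**Lemma (4.2)** We have $e_0=\varepsilon(y)+O_*(h^H)$ and $e_1=O_*(h^{\bar H})$. In particular $d$ is defined with probability tending to one. Moreover
$$\hat\beta_{00}=v(e_0)+O_P(w),\qquad\hat\beta_{01}=d\,e_1+O_P(w),$$
and in Case I, $\hat\beta_{10}=h^Hd+O_P(w)$.

*Proof:* The coefficients of $\Pi(\tau\eta)$ are $O_*(\tau(nh)^{-1/2})=O_*(wh^H)$. By (3.1) with $\phi=F$, the coefficients of $\Pi e$ are within $O_*(h^H)$ of those of $P(hu)$. This gives the claims on $e_0$ and $e_1$.

*The regressors are tame.* Expand $F$ about $Z(y)$ to order $4k$, and substitute $Z(y+hu)=T_y(hu)+h^HW_h(u)$. Since $h^{2k}\le h^Hw$,
$$\varepsilon(y+hu)=\tilde P(u)+h^H\Phi(u,W_h(u))+O_*(h^Hw).$$
Here $\tilde P$ collects the terms of degree at most $k$ that are free of $W_h$, and $\Phi$ is a polynomial of bounded degree with $O_*(1)$ coefficients. The operator $I-\Pi$ removes $\tilde P$, and $\Pi\Phi$ is a polynomial in $u$ with $O_*(1)$ coefficients.

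Averaging by $\mathcal A$ changes $\Phi-\Pi\Phi$ by $O_*((\ell/h)^{\bar H})=O_*(w)$. The measurement errors add $O_*(w)$ to $\rho_j$, and $g$ adds a nonrandom $O(h^{r-H})$. Thus $\rho_j$ is tame. The same expansion shows that $F'(Z(t_j))$ is tame.

*The design is nondegenerate.* By (3.1),
$$\rho_j=F'(Z(y))X_j+O_*(h^{\bar H}+w+h^{r-H}).$$
By Lemma (3.1)(c), the normalized Gram matrix of the arrays $X_j^au_j^b$ converges in law to that of the functions $(W-\Pi_\infty W)^au^b$ on $[-1,1]$. Here $\Pi_\infty$ is the $L^2$ projection on polynomials of degree $k$.

If the limit were singular, a nonzero polynomial in $(u,W(u))$, of degree at most some fixed $D$ in each variable, would vanish on $[-1,1]$. Evaluate the monomials $W(u)^au^b$, $a,b\le D$, at $(D+1)^2$ distinct points of $(0,1]$. The determinant is a polynomial in the values of $W$. It is not the zero polynomial, since $W(u)=u^{D+1}$ gives a Vandermonde determinant. By Lemma (3.1)(c) it is almost surely nonzero. Hence the normalized Gram matrix of our regressors has an $O_P(1)$ inverse.

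*The regression is nearly exact.* We have $D_jg=O(\ell^{r-H})=O(w)$. Applying (3.1) at $t_j$ gives
$$D_je=F'(Z(t_j))D_jZ+D_j(\tau\eta)+O_*(\ell^{\bar H}),$$
and $\ell^{\bar H}=O(w)$. In either case, therefore, $Q_j=v(\varepsilon(t_j))+\Xi_j+O_*(w)$, where $\Xi_j$ is a sum of centered products as in Lemma (4.1), with tame coefficients.

Let $V$ be the Taylor polynomial of $v$ of degree $2k$ at $\varepsilon(y)$. Its remainder at $\varepsilon(t_j)$ is $O_*(h^k)=O_*(w)$. From the definition of $\rho_j$ and (4.1), we also have $\varepsilon(t_j)=h^H\rho_j+(\Pi e)(u_j)+O_*(w)$. Hence
$$Q_j=V\big(h^H\rho_j+(\Pi e)(u_j)\big)+\Xi_j+O_*(w). \tag{4.3}$$
In Case II the term $h^H\rho_j$ may be dropped, because $h^H=w$.

The leading term of (4.3) is then a linear combination of the regressors. By the normal equations and Lemma (4.1), its coefficients are estimated to within $O_P(w)$. The coefficients of $1$ and $u$ are $V(e_0)$ and $V'(e_0)e_1$, and in Case I that of $\rho$ is $h^HV'(e_0)$. Replacing $V$ by $v$ in them costs $O_P(h^{2kH})=O_P(w)$. ∎

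For $H<1$ we estimate $d$ by $\hat d=\hat\beta_{10}/h^H$. For $H>1$ this is not accurate enough, and we use the fact that the difference of two curves is free of $g$.

So let $H>1$. Let $h'$ be a multiple of $1/n$ nearest to $h^{1/H}$, so that $h/h'\to0$. Put $K=k^2$ and $J=(k+2)K+1$. On the window at $y+lh'$, for $|l|\le J$, let $A_{sl}$ be the coefficient $\hat\beta_{00}$ of curve $s=1,2$, and let $\Delta_l=\Pi(Y_1-Y_2)(0)$. With $S_{sl}=(A_{sl}-A_{s0})/h'$, regress
$$\Delta_l\quad\text{on}\quad1,\ S_{1l}^a,\ S_{2l}^a,\qquad1\le a\le K .$$
Let $\hat c$ be the coefficient of $S_{1l}$, and set $\hat d=h'/\hat c$.

From now on $d$, $e_1$ and $\hat\beta_{01}$ refer to curve 1 at the center $y$. Let $\Omega_M$ be the event that $|Z_s(y)|\le M$ and $|F''(Z_s(y))|\ge1/M$, for $s=1$ if $H<1$ and for $s=1,2$ if $H>1$.

**Lemma (4.3)** Put $\lambda=w/h^{\bar H}$. For each fixed $M$, $\hat d=d+O_P(\lambda)$ on $\Omega_M$.

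*Proof:* For $H<1$ this is Lemma (4.2). Let $H>1$ and work on $\Omega_M$. By (4.2), $v$ is invertible on a neighborhood of $\varepsilon_s(y)$ of fixed radius, and its inverse $G_s$ has bounded derivatives of each order. Lemma (4.2) gives
$$\Delta_l=G_1(A_{1l})-G_2(A_{2l})+O_P(w).$$
Expand $G_s$ about $A_{s0}$ to degree $K$. The remainder is $O_P(h'^{K+1})=O_P(w)$. So the regression is exact up to $O_P(w)$, and the true coefficient of $S_{1l}$ is $h'\{1/d+O_P(w)\}$.

To examine the design, note that $A_{sl}=v(\varepsilon_s(y+lh'))+O_P(h^H)$ and that $h^H=o(h'^H)$. Let $W_s$ be the process $W_{h'}$ of curve $s$, and put $c_s=2\sigma_n^2(F'F'')(Z_s(y))$. By (3.1) with $\phi=F'^2$,
$$S_{sl}=\tilde P_s(l)+h'^{H-1}\{c_sW_s(l)+o_P(1)\},$$
where $\tilde P_s$ is a polynomial of degree at most $k$ and $\tilde P_s(l)=c_sZ_s'(y)\,l+o_P(1)$.

Take polynomials $P_1,P_2$ of degree at most $K$ whose nonconstant coefficients, taken together, have maximum modulus one. Uniformly in this choice, $P_1(S_{1l})+P_2(S_{2l})$ equals a polynomial in $l$ of degree at most $kK$, plus
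$$h'^{H-1}\Big\{\sum_{s=1,2}c_sP_s'\big(c_sZ_s'(y)\,l\big)W_s(l)+o_P(1)\Big\}. \tag{4.4}$$
Consider the vectors $(l^b)$ for $b\le kK$, together with $(l^bW_1(l))$ and $(l^bW_2(l))$ for $b<K$. Their determinant on $l=1,\dots,J$ is a polynomial in the values $W_s(l)$. It is a Vandermonde determinant when $W_1(l)=l^{kK+1}$ and $W_2(l)=l^{(k+1)K+1}$. By Lemma (3.1)(c) and the independence of the curves, these vectors are almost surely linearly independent in the limit.

Both $c_s$ and $Z_s'(y)$ have $O_P(1)$ reciprocals. Hence the distance of (4.4) from the polynomials of degree $kK$ is at least $h'^{H-1}/O_P(1)$, uniformly in $P_1,P_2$. Since the fitted values are within $O_P(w)$ of the true ones, least squares recovers the nonconstant coefficients to within $O_P(wh'^{1-H})$. Thus $\hat c/h'=1/d+O_P(w/h)$. As $w/h\to0$, the result follows. ∎

A *unit* consists of one curve if $H<1$, two curves if $H>1$ in Case I, and three curves in Case II. In Case II the auxiliary curves $Y^*,Y^{**}$ of a given curve are the other two members of its unit. Each unit supplies the statistic
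$$U=(\Pi Y_1)'(0)-\frac{\hat\beta_{01}\,\hat d}{\hat d^2+\lambda^2},$$
a regularized form of (1.4). It estimates $\theta=(\Pi g)'(0)$. Form as many disjoint units as possible, and let $\hat\theta$ be the root of
$$\sum_{\text{units}}\arctan\{(U-\hat\theta)/w\}=0 .$$
The preceding expansions do not bound the bias of $U$ by $wm^{-1/2}$, as is needed for large $m$. That bound comes from time reversal and from Lemma (3.2).

**Lemma (4.4)** Suppose $F$ is not affine and there is at least one unit. For large $n$,
$$P(|\hat\theta-\theta|>tw)\le2e^{-cmt^2},\qquad Cm^{-1/2}\le t\le1. \tag{4.5}$$
If $m$ is bounded and $F''\neq0$ almost everywhere, then $\hat\theta-\theta=O_P(w)$.

*Proof:* We have $\lambda e_1=O_P(w)$. On $\Omega_M$, Lemmas (4.2) and (4.3) therefore give $\hat\beta_{01}=\hat de_1+O_P(w)$, so
$$U-\theta=\frac{\lambda^2e_1+\hat d\,O_P(w)}{\hat d^2+\lambda^2}=\frac{O_P(w)}{(\hat d^2+\lambda^2)^{1/2}} .$$
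Also $|d|\le O_P(1)(\hat d^2+\lambda^2)^{1/2}$, and $d=2\sigma_n^2F''(Z_1(y))+o_P(1)$. Thus $\tilde U=(U-\theta)/w$ is $O_P(1)$ on $\Omega_M$.

If $F''\ne0$ almost everywhere, then $P(\Omega_M)\to1$ as $M\to\infty$. Since $\hat\theta$ lies between the smallest and largest $U$, the last assertion follows. For any non-affine $F$, some $\Omega_M$ has positive probability. Hence there are constants with
$$P(|\tilde U|\le C)\ge c\quad\text{for large }n. \tag{4.6}$$

We claim that
$$|E\arctan\tilde U|\le Cm^{-1/2}. \tag{4.7}$$
In Case II, $\tilde U$ is a function of the errors alone. The same is true in Case I if the mean is a polynomial of degree $k$ on each window used. Reflect all error vectors of the unit about $y$. This preserves their law, because $Z$ is stationary Gaussian. It changes the signs of $e_1$ and $\hat\beta_{01}$, fixes $\hat\beta_{10}$, and replaces $l$ by $-l$ in $A_{sl}$ and $\Delta_l$. So it fixes $\hat d$ and changes the sign of $\tilde U$. In these situations the expectation in (4.7) is zero.

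For general $g$ in Case I, subtract from $g$, at each center, its Taylor remainder multiplied by a smooth cutoff. The cutoff equals one on the window and vanishes outside the doubled window. The doubled windows are disjoint for large $n$, so the new mean is a polynomial on each window.

By Leibniz' rule we have subtracted a bounded number of bumps of width $h$ and size $C$. By Lemma (3.2), this changes the law of a unit by at most $Ch^r(\nu h)^{1/2}=Cm^{-1/2}$. It changes $\theta/w$ by $O(h^r/w)=O(m^{-1/2})$. This proves (4.7).

For $0<t\le1$, (4.6) and (4.7) give $E\arctan(\tilde U-t)\le Cm^{-1/2}-ct$. The event $\hat\theta>\theta+tw$ implies $\sum\arctan(\tilde U-t)>0$, and the number of units is of order $m$. Hoeffding's inequality bounds this tail. The other tail is treated in the same way. ∎

We can now state the main theorem, with its assumptions gathered in one place.

**Theorem (4.1)** Consider model (1.1) with $p\ge1$, $x\in(0,1)$ and a fixed error law. Assume (A) with non-integer $H\ge1/2$, (B), and (C) with $r>\max(p,H+1/2)$. Let $n\to\infty$ and $m=m(n)$.

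(a) There is a linear estimator whose maximal mean squared error over $\mathcal G$ is $O(\psi_L^2)$.

Assume in addition that

- (D1) $F$ is not affine;
- (D2) $m\ge2$ if $H>1$;
- (D3) either $m\to\infty$, or $F''\neq0$ almost everywhere.

Then there is an estimator $T$, depending only on the data, on $x,p,r,H$, and on whether $\tau=0$, with the following properties.

(b) $\displaystyle\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{g\in\mathcal G}P(|T-g^{(p)}(x)|>C\psi)=0$.

(c) If $m/\log n\to\infty$, then $T$ truncated to $[-L,L]$ has maximal mean squared error $O(\psi^2)$.

By Theorem (3.1), the minimax rate is therefore $\psi_L$ for normal errors and $\psi$ under (D1)–(D3).

*Proof:* Let $\Lambda_0(Y)$ be the $p$th derivative at $x$ of the least squares polynomial of degree $k$ on $|x_i-x|\le\tilde h$. If $C_k/n\le\tilde h=O(1)$, with $C_k$ large enough, then $\Lambda_0$ is exact on polynomials of degree $k$ and has weights $O(\tilde h^{-p}/(n\tilde h))$. By (3.1), $\Lambda_0(\varepsilon)=O_*(1+\tilde h^{H-p})$. Applied to the average curve $\bar Y$, it therefore has root mean squared error at most
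$$C\{\tilde h^{r-p}+\tau\tilde h^{-p}(mn\tilde h)^{-1/2}+m^{-1/2}(1+\tilde h^{H-p})\}.$$
The choice
$$\tilde h=C_k/n+1_{\{\tau>0\}}(mn)^{-1/(2r+1)}+1_{\{H<p\}}h_2$$
proves (a). It also proves (b) and (c) when $m>m_*$ and $H<p$.

In Cases I and II, let $y_l$ be a design point nearest to $x+lh$, for $l=1,\dots,k$. Let $\Pi_l$, $\theta_l$ and $\hat\theta_l$ refer to the center $y_l$. Lagrange interpolation gives bounded numbers $c_l$ such that $P^{(p)}(x)=h^{1-p}\sum c_lP'(y_l)$ for every polynomial $P$ of degree $k$. Define
$$\Lambda(Y)=h^{-p}\sum_lc_l(\Pi_lY)'(0),\qquad\hat\Lambda=h^{-p}\sum_lc_l\hat\theta_l .$$
Then $\Lambda$ is exact on these polynomials, and $\Lambda(g)=g^{(p)}(x)+O(h^{r-p})$. Passing to subsequences, we may suppose that $m$ is bounded or tends to infinity. Lemma (4.4) then gives
$$\hat\Lambda-\Lambda(g)=O_P(h^{-p}wm^{-1/2}). \tag{4.8}$$

In Case I take $T=\hat\Lambda$. Its error is $O_P(h_1^{r-p})$, as required.

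In Case II take $T=\hat\Lambda+(\Lambda_0-\Lambda)(\bar Y)$. With $\bar e$ the average error vector,
$$T-g^{(p)}(x)=\{\hat\Lambda-\Lambda(g)\}+\{\Lambda_0(g)-g^{(p)}(x)\}+(\Lambda_0-\Lambda)(\bar e).$$
By (4.8) the first term is $O_P(m^{-1/2}h_0^{H-p})$. The second is $O(\psi_0)$.

The functional $\Lambda_0-\Lambda$ annihilates polynomials of degree $k$, and $\tilde h=O(h_0)$. Hence (3.1) gives $(\Lambda_0-\Lambda)(\varepsilon_s)=O_*(h_0^{H-p})$. These variables are independent and centered, so their average is $O(m^{-1/2}h_0^{H-p})$ in root mean square. The measurement errors contribute $O(\psi_0)$ through $\Lambda_0$, and $O(\tau h^{-p}(mnh)^{-1/2})=O(h^{-p}wm^{-1/2})$ through $\Lambda$. This proves (b).

For (c), every term other than (4.8) has been bounded in mean square. By (4.5), the event that all $|\hat\theta_l-\theta_l|\le w$ contributes $O(h^{-2p}w^2/m)$ to the second moment of $\hat\Lambda-\Lambda(g)$. Its complement has probability at most $2ke^{-cm}=o(n^{-2(r-p)})$, and there the truncated error is at most $2L$. ∎

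## 5. Explicit Rates for Orders p = 1 and p = 2

Holiday and Hart took $r=p+2$ and $\tau=0$, and optimized the bandwidth for $p=1$ under $m=O(n)$. In that setting the comparison is as follows.

**Theorem (5.1)** Assume (A)–(C), with $F$ not affine, $\tau=0$ and $r=p+2$. Let $m=O(n)$ and $m/\log n\to\infty$. The smallest attainable maximal mean squared error has the following exact order.

| $p$ | $H$ | Linear estimators | All estimators |
|---|---|---|---|
| 1 | 1/2 | $m^{-4/5}$ | $(mn)^{-4/7}$ |
| 1 | 3/2 | $m^{-1}$ | $\min\{(mn)^{-4/7},\,m^{-1}n^{-1/4}\}$ |
| 2 | 1/2 | $m^{-4/7}$ | $(mn)^{-4/9}$ |
| 2 | 3/2 | $m^{-4/5}$ | $(mn)^{-4/9}$ |
| 2 | 5/2 | $m^{-1}$ | $\min\{(mn)^{-4/9},\,m^{-1}n^{-1/6}\}$ |

*Proof:* Apply Theorems (3.1) and (4.1). The five values of $m_*$ are $n^{5/2}$, $n^{3/4}$, $n^{7/2}$, $n^{5/4}$ and $n^{1/2}$. The term $\psi_0^2=n^{-4}$ is negligible. ∎

The gain can occur when $\gamma$ is exactly the Ornstein–Uhlenbeck function. Take $F(z)=e^z-e^{1/2}$, and let $Z$ have correlation function
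$$\varrho(t)=\log\{1+(e-1)e^{-\alpha|t|}\}.$$
On $(0,\infty)$, $\varrho''$ is positive and decays exponentially. The Fourier transform of $\varrho$ is
$$f(\omega)=\frac1{\pi\omega^2}\int_0^\infty\varrho''(t)(1-\cos\omega t)\,dt,$$
which satisfies (A) with $H=1/2$. The resulting lognormal errors have $\gamma(t)=(e^{\varrho(t)}-1)/(e-1)=e^{-\alpha|t|}$.

For these errors, with $p=1$, $r=3$ and $m=n$, the best linear estimator has mean squared error of order $m^{-4/5}$, while the minimax order is $m^{-8/7}$. If measurement error is added, the linear order is unchanged and the minimax order becomes $m^{-6/7}$.

The restriction to $p\ge1$ cannot be removed. Roughness determines $g$ only up to a constant, since a constant can be absorbed into the unknown function $v$.

**Theorem (5.2)** Assume (A) and (B). Put $\mu(a)=EF(Z(0)+a)$ and $F_a(z)=F(z+a)-\mu(a)$. There are $c,c'>0$ such that, for all $m$ and $n$, every estimator of $g(x)$ errs by at least $c'm^{-1/2}$ with probability at least $1/4$ under one of the two models
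$$g\equiv\mu(a),\qquad\varepsilon=F_a(Z),\qquad a\in\{0,\,cm^{-1/2}\}.$$

*Proof:* Each $F_a$ satisfies (B), and the data are $F(Z_s+a)+\tau\eta_s$. On $[0,1]$ the constant $a$ agrees with a bump of width one and size $C|a|$. By the affine case of Lemma (3.2), applied to the $Z_s$, the two laws are within $C|a|\sqrt m\le1/2$ in total variation. Since $\mu'(0)=EF'(Z(0))>0$, the two values of $g(x)$ differ by at least $2c'm^{-1/2}$. ∎

Thus, with a fixed number of curves and under (D1)–(D3), the derivatives of $g$ of orders $1\le p<r$ are consistently estimable without knowledge of $F$, although $g$ itself is not.

We have not determined the rate for a single curve when $H>1$, for integer $H$, or for $H<1/2$. Nor have we treated data-driven choice of $r$ and $H$, or errors whose marginal law changes with time.
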